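# A Weight-Independent Robustness Margin for Input-Constrained Optimal Tracking of Linear Systems without Exponentially Unstable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive dynamic programming treats a matched uncertainty by solving a nominal optimal control problem whose cost penalizes that uncertainty. Without input constraints, this practice is supported by Kalman's margins, which hold for all plants and weights. This paper asks what replaces them under saturation. It considers the vanishing-discount optimal tracker for a stabilizable linear plant without exponentially unstable modes. The reference is bounded and Lipschitz, the state cost is positive definite and quadratic, and the input penalty is the usual inverse-tanh one.

Suppose the plant has $J$ Jordan blocks on the imaginary axis, the largest of size $\nu$. The closed loop is proved to be globally uniformly ultimately bounded under every matched uncertainty up to the fraction $(2J)^{-C\nu}$ of the actuator limit, where $C$ is an absolute constant. The exponential dependence on $\nu$ is unavoidable. If the only such block is a chain of $\nu$ integrators, the margin is $e^{-\Theta(\nu)}$ as $\nu\to\infty$ for every choice of weights, although other controllers tolerate any fraction below one. For two integrators the margin is exactly $0.5849\ldots$. The results also hold for the constrained linear quadratic regulator.

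## 1 Introduction

Optimal feedback is valued partly for its robustness. The linear quadratic regulator (LQR) remains stable when its gain is multiplied by any factor greater than one half, whatever the plant and the weights [1, 2]. Lin, Brandt and Sun [3] turned a related property into a design method. If a matched uncertainty is bounded by $d_M$, the term $d_M^2$ is added to the cost, and the nominal optimal controller is then robustly stabilizing.

Adaptive dynamic programming (ADP) has carried this method over to saturating actuators. Abu-Khalaf and Lewis [4] enforced the constraint through a non-quadratic input penalty. Modares and Lewis [5] treated tracking by means of a discounted cost, and Liu et al. [6] combined the input penalty with the term $d_M^2$. Mishra and Ghosh [7] use all three ingredients, recommend a small discount, and propose a variable gain law to bring the critic closer to the optimal value function. The benefit of an accurate critic rests on their Remark 1, according to which the nominal optimal controller solves the robust problem.

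The argument of [3] does not survive saturation. It absorbs the perturbation $\nabla V^TBd$ into the input penalty, which is now bounded. The state cost cannot take over this role pointwise. For a double integrator, $B^T\nabla V$ grows like the fourth power of the velocity, while the state cost grows like the second.

Specially constructed feedbacks stabilize saturated linear plants globally [8, 9] and keep the state bounded under classes of sustained disturbances [10]. For predictive control, robustness of the nominal design is examined in [11], and global input-to-state stability is obtained with tailored costs for neutrally stable or stable plants [12, 13]. Zinober and Fuller [14] studied the sensitivity of low-order time-optimal loops to parameter errors. We know of no margin for the saturated optimal tracker that, like Kalman's, is independent of the weights and of the numerical entries of the plant.

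This paper supplies such a margin for linear nominal plants, under Assumptions 1 and 2 below. Let $\delta^*$ be the fraction of the actuator limit up to which the vanishing-discount tracker tolerates matched uncertainty. The contributions are the following.

(i) If the plant has $J$ Jordan blocks on the imaginary axis, the largest of size $\nu$, then $\delta^*\ge(2J)^{-C\nu}$ (Theorem 4.2). The weights, the reference, the stable modes and the number of inputs do not enter this bound.

(ii) If $J=1$, then $\delta^*\le Ce^{-c\nu}$ (Theorem 5.3). Hence the exponential order in (i) is sharp, and no constant or quadratic penalty $d_M^2$ can improve it.

(iii) If $J=1$ and $\nu=2$, then $\delta^*=0.5849\ldots$ (Theorem 5.4). Thus the reduction to a nominal problem already fails for a double integrator whose actuator is considerably stronger than the uncertainty.

Section 2 defines the controller and its margin, and Section 3 introduces coordinates for the critical modes. Section 4 proves (i), and Section 5 proves (ii) and (iii). Section 6 concludes, and two supporting proofs are given in Section 7.

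## 2 Nominal Optimal Tracking Controller

### 2.1 Problem Formulation

The uncertain plant is
$$\dot x=Ax+B(u+d),\qquad |u_i|\le u_m,\quad |d_i|\le\delta u_m, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The signal $d$ is measurable, so bounded nonlinear uncertainties $d(t,x)$ are included.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and no eigenvalue of $A$ has positive real part. The complex Jordan form of $A$ has $J\ge1$ blocks on the imaginary axis, called critical, and the largest has size $\nu$.

The first sentence is necessary for global stabilization with bounded inputs [9]. If there is no critical block, boundedness is automatic.

**Assumption 2.** The reference $x_d$ is bounded and Lipschitz on $[0,\infty)$. The matrix $Q$ is positive definite, the weights $R_i$ are positive, and $d_M$ is constant.

Write $|x|_Q^2=x^TQx$. As in [7], the value function of the nominal plant ($d=0$) is
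$$V_\gamma(t,x)=\min_u\int_t^\infty e^{-\gamma(s-t)}\big[\,|x-x_d|_Q^2+d_M^2+\mathcal C(u)\big]\,ds, \tag{2}$$
where
$$\mathcal C(u)=2u_m\sum_iR_i\int_0^{u_i}\tanh^{-1}(v/u_m)\,dv .$$

**Remark 1.** A positive semidefinite quadratic form in $(x,x_d)$ may be added to $d_M^2$. After completing the square, this only changes $Q$ and $x_d$ and adds a function of time. All results therefore cover such penalties.

From now on $u_m=1$, which is achieved by rescaling $B$ and $R_i$. The letters $c,C$ denote positive absolute constants. The letter $K$ denotes constants that may depend on the data in Assumptions 1 and 2, but not on time.

Let $h(\sigma)=\max_{|u_i|\le1}\{-\sigma^Tu-\mathcal C(u)\}$. The maximizer is $u=-\nabla h(\sigma)$, with $u_i=-\tanh(\sigma_i/2R_i)$. Since $\mathcal C$ is nonnegative and bounded, it satisfies
$$\|\sigma\|_1-K\le-\sigma^Tu\le\|\sigma\|_1 . \tag{3}$$

### 2.2 Preliminaries of the Vanishing-Discount Limit

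Split $\mathbb R^n=X_c\oplus X_s$ into the critical and stable subspaces of $A$. Subscripts $c$ and $s$ denote the corresponding components of states and costates. A *nominal extremal* is a solution of
$$\dot\xi=A\xi-B\nabla h(B^Tp),\qquad \dot p=-A^Tp-2Q(\xi-x_d) \tag{4}$$
that is bounded on a half-line $[t_0,\infty)$.

**Proposition 2.1.** (a) Exactly one nominal extremal starts from each $(t_0,x_0)$. It is bounded uniformly for $t_0\ge0$ and bounded $x_0$. Put $\mathcal P(t_0,x_0)=p(t_0)$. Then $\nabla V_\gamma\to\mathcal P$ as $\gamma\to0$, uniformly for $t\ge0$ and bounded $x$.

(b) Along any nominal extremal, and for any interval $I$ of length between 1 and 2,
$$|p_s|\le K(1+|\xi|),\qquad \sup_I|p|\le K\int_I\big(1+|\xi|+\|B^Tp\|_1\big). \tag{5}$$

(c) Let $x$ solve (1) with bounded $d$ and the feedback
$$u=-\nabla h\big(B^T\mathcal P(t,x)\big). \tag{6}$$
For a nominal extremal $(\xi,p)$, define
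$$D(t)=\int_0^1\big[\mathcal P(t,\xi+s(x-\xi))-p\big]^T(x-\xi)\,ds .$$
Then $0\le D\le(\mathcal P(t,x)-p)^T(x-\xi)$, and for $a<b$,
$$D(b)+\int_a^b|x-\xi|_Q^2\le D(a)+\int_a^b(\mathcal P(t,x)-p)^TBd . \tag{7}$$

The proof is in Section 7. The function $D$ is the Bregman divergence of the value function, and its use follows the theory of convex Hamiltonian systems [15]. The nominal extremal from $(0,0)$ is denoted by $(x^\circ,p^\circ)$.

A level $\delta\in[0,1]$ is *tolerated* if the loop (1), (6) is globally uniformly ultimately bounded (UUB). This means that there is a ball with the following property. For every $\rho$, all solutions with $|x(t_0)|\le\rho$ are uniformly bounded and stay in that ball after a uniformly bounded time.

**Objective:** to estimate the *margin* $\delta^*$, defined as the supremum of the tolerated levels.

## 3 Background on the Critical Modes

### 3.1 Coordinates adapted to the actuators and the cost

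On $X_c$ write $A=S+N$, with $S$ semisimple, $N$ nilpotent and $SN=NS$. Let
$$e_{jk}=N^{k-1}e_{j1},\qquad 1\le j\le J,\quad 1\le k\le r_j\le\nu,$$
be a real Jordan basis for $N$. Along a nominal extremal, with time measured from its start, define
$$\xi_c=e^{tS}\sum_{j,k}\zeta_{jk}e_{jk},\qquad p_{jk}=p^Te^{tS}e_{jk},\qquad f_j=\zeta_{jr_j},\qquad y_j=p_{j1}.$$
With $p_{j,r_j+1}=0$ and $g_{jk}=2(\xi-x_d)^TQe^{tS}e_{jk}$, equation (4) gives
$$\dot\zeta_{j1}=w_j,\qquad |\dot\zeta_{jk}-\zeta_{j,k-1}|\le K\ \ (k\ge2),\qquad \dot p_{jk}=-p_{j,k+1}-g_{jk}. \tag{8}$$
Here $w=\beta(t)u$, where $\beta$ is a $J\times m$ matrix of trigonometric sums.

Let $\mu(y)$ be the time mean of $\|\beta(t)^Ty\|_1$. Let $\bar Q$ be the time mean of the quadratic form $v\mapsto|e^{tS}v|_Q^2$ on $X_c$. By almost periodicity, these means converge uniformly in the starting time and uniformly over unit vectors.

**Lemma 3.1.** The basis can be chosen so that the vectors $e_{jr_j}$ are $\bar Q$-orthogonal and, with $q_j=|e_{jr_j}|^2_{\bar Q}$,
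$$\|\beta(t)^Ty\|_1\le|y|,\qquad \mu(y)\ge J^{-2}|y|,\qquad |g_{jr_j}|\le2\sqrt{Jq_j}\,|\xi-x_d|_Q . \tag{9}$$

The proof is in Section 7. In particular $|w|\le1$.

On an interval $I$ of length $\tau\ge1$, compare (8) with its unforced polynomial solution. This yields
$$\begin{aligned}
\sup_I|\zeta_{jk}|&\le K\big(\tau^{k-r_j}\operatorname{avg}_I|f_j|+\tau^k\big),\\
\sup_I|p_{jk}|&\le K\tau^{1-k}\big(\operatorname{avg}_I|y_j|+\tau^{r_j}\operatorname{avg}_I(1+|\xi|)\big).
\end{aligned} \tag{10}$$

### 3.2 Existing inequalities for polynomials

Let $P$ have degree less than $r$, and let $I$ have length $\tau$. The following facts are classical [16].

- **Nikolskii:** $\sup_I|P|\le Cr^2\operatorname{avg}_I|P|$.
- **Markov:** $\sup_I|P'|\le2r^2\tau^{-1}\sup_I|P|$.
- **Bernstein:** $|P|\le C^r\sup_I|P|$ at all complex points within distance $\tau$ of $I$.
- **Chebyshev:** removing a fraction $\theta\le1/4$ from each end of $I$ reduces $\sup|P|$ by a factor of at most $e^{Cr\sqrt\theta}$.
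- **Korkin–Zolotarev:** if $P$ is monic of degree $k$, then $\int_I|P|\ge4(\tau/4)^{k+1}$.

The first and third facts, Cauchy's estimate and Taylor's formula give, for $\psi\in W^{r,1}(I)$ and $k<r$,
$$\sup_I\frac{|\psi^{(k)}|}{k!}\le C^r\tau^{-k}\Big(\operatorname{avg}_I|\psi|+\tau^r\operatorname{avg}_I\frac{|\psi^{(r)}|}{r!}\Big). \tag{11}$$

## 4 Guaranteed Robustness Margin

### 4.1 Costate estimate

To a cost level $\lambda$ and a chain $j$, associate the time scale
$$T_j(\lambda)=\big((r_j!)^2\lambda/q_j\big)^{1/(2r_j)} .$$
This is the time in which a unit input drives the chain from rest to that cost level. Order the chains by increasing $r_j$, and then by increasing $q_j$. For large $\lambda$ this gives $T_1\ge\dots\ge T_J$.

The ratios of these scales are arbitrary, and all chains compete for the same actuators. The next lemma shows that a small state cost nevertheless forces a small costate, with a threshold that depends only on $J$ and $\nu$. Its form is borrowed from $\varepsilon$-regularity statements for elliptic equations.

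**Lemma 4.1.** There are $\eta=(2J)^{-C\nu}$ and a data-dependent $\lambda_0$ with the following property. Let $(\xi,p)$ be a nominal extremal, with time measured from its start. Let $\lambda\ge\lambda_0+|\xi_s(0)|^2$, $T_i=T_i(\lambda)$ and $I_i=[0,2T_i]$. Suppose that, for every $i$,
$$\int_{I_i}\|B^Tp\|_1\le2\cdot4^\nu\lambda T_i,\qquad \int_{I_i}|\xi|_Q^2\le\eta^2\lambda T_i . \tag{12}$$
Then $\|B^Tp(0)\|_1\le\lambda/2$, and $\int_0^{T_i}\|B^Tp\|_1\le\lambda T_i/2$ for every $i$.

*Proof.* The symbol $\Gamma$ denotes numbers bounded by $(2J)^{C\nu}$ that do not depend on $\eta\in(0,1)$. The notation $o(\cdot)$ refers to $\lambda\to\infty$ with the data and $\eta$ fixed. It is uniform over the extremals considered.

A *ramp* is a rescaled, possibly reflected, copy of the polynomial that rises from 0 to 1 on $[0,1]$ with derivative proportional to $s^\nu(1-s)^\nu$. A *cutoff* on $I_i$ is a continuous function $\chi$ with $\chi(2T_i)=0$, made of constant pieces and at most two ramps of length at least $T_i/(16J^8)$. Its derivatives of orders $1,\dots,\nu$ vanish at both ends of $I_i$, and
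$$|\chi^{(l)}|\le\Gamma\,l!\,T_i^{-l}\qquad(l\le\nu).$$

**Step 1: averaging.** We have $\int_{I_i}|\xi_s|^2\le K\lambda+KT_i=o(\lambda T_i)$. By (5) and (12), $\int_{I_i}|p_s|=o(\lambda T_i)$ and $\int_{I_i}|p|\le K\lambda T_i$.

Let $1\le\tau\le\min(T_i,T_j)$, so that $\tau^{r_j}\le K\sqrt\lambda$. Apply (10) on pieces of $I_i$ with lengths in $[\tau,2\tau]$ to obtain
$$\int_{I_i}|p_{jk}|\le K\tau^{1-k}\lambda T_i,\qquad \int_{I_i}\zeta_{jk}^2\le K\tau^{2(k-r_j)}\lambda T_i . \tag{13}$$
With $\tau=T_J\to\infty$, these integrals are $o(\lambda T_i)$ except for the coordinates $y_j$ and $f_j$. By (8), the integrals $\int_{I_i}|\dot y|$ and $\int_{I_i}|\dot f|^2$ are also $o(\lambda T_i)$.

Consequently $y$, $f$ and any cutoff $\chi$ may be frozen on intervals of an arbitrarily large fixed length, on which the oscillating coefficients average out. Together with (3), this gives
$$\int\chi\|B^Tp\|_1=\int\chi\,\mu(y)+o(\lambda T_i)=-\sum_j\int\chi y_jw_j+o(\lambda T_i). \tag{14}$$
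The first equality also holds for $\chi\equiv1$. In the same way, $\int_{I_i}|\xi|_Q^2=\sum_j\int_{I_i}q_jf_j^2+o(\lambda T_i)$. Therefore
$$\int_{I_i}|y|\le\Gamma\lambda T_i,\qquad \int_{I_i}q_jf_j^2\le2\eta^2\lambda T_i . \tag{15}$$
For a constant vector $z$ with $|z|\le K\lambda$, the inequality $-z^Tw\le\|\beta^Tz\|_1$ gives
$$-\int\chi\,z^Tw\le\mu(z)\int\chi+o(\lambda T_i). \tag{16}$$

**Step 2: the chains $j\ge i$ contribute little on $I_i$.** Put $Y_j=\sup_{[0,T_j]}|y_j|$. We claim that, for $j\ge i$ and every cutoff on $I_i$,
$$\Big|\int\chi y_jw_j\Big|\le\Gamma T_i\big(\eta\lambda+\chi(0)Y_j\big),\qquad \Big|\int\chi w_j\Big|\le\Gamma\eta T_i\ \text{ if }\chi(0)=0. \tag{17}$$

First let $r_j=r_i=r$. Then $\alpha=(T_i/T_j)^r\ge1$ does not depend on $\lambda$. Solve (8) for chain $j$ with the same initial data, keeping only the forcing terms $w_j$ and $g_{jr}$. Denote the resulting versions of $f_j$ and $y_j$ by $\tilde f$ and $\tilde y$. On $I_i$,
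$$|\tilde f-f_j|\le KT_i^{r-1},\qquad |\tilde y-y_j|\le KT_i^{r-1}\sqrt\lambda=o(\lambda).$$
For $s\in[0,2]$ set $\phi(s)=r!\,T_i^{-r}\tilde f(T_is)$ and $\psi(s)=\tilde y(T_is)/\lambda$. By (9), (12) and (15),
$$\phi^{(r)}=r!\,w_j,\qquad \|\phi\|_{L^2}\le2\eta/\alpha,\qquad \|\psi\|_{L^1}\le\Gamma,\qquad \|\psi^{(r)}/r!\|_{L^2}\le3\sqrt J\,\alpha\eta . \tag{18}$$
Apply (11) on pieces with lengths in $[\tau,2\tau]$, where $\tau=\alpha^{-2/(2r+1)}$, and sum the squares. This gives
$$\|\psi^{(k)}/k!\|_{L^2}\le C^r\big(\tau^{-r-1/2}\|\psi\|_{L^1}+\|\psi^{(r)}/r!\|_{L^2}\big)\le\Gamma\alpha\qquad(k\le r).$$
Now integrate $\int\chi\psi\,\phi^{(r)}/r!$ by parts $r$ times. By the Leibniz rule, the resulting integral is at most $\Gamma\alpha\cdot2\eta/\alpha$. The ratio $\alpha$ cancels, which is why the weights do not enter.

In the original variables, the boundary term is at most
$$\chi(0)\sum_{k<r}\big|\tilde y^{(k)}(0)\,\tilde f^{(r-1-k)}(0)\big|.$$
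Apply (11) on $[0,T_j]$, using (18) with $i=j$. This gives
$$|\tilde y^{(k)}(0)|\le\Gamma\,k!\,T_j^{-k}(Y_j+\eta\lambda),\qquad |\tilde f^{(l)}(0)|\le C^r\,l!\,T_j^{r-l}/r! .$$
The first bound in (17) follows. The second follows by integrating $\int\chi\phi^{(r)}/r!$ by parts.

Next let $r=r_j>r_i$, so that $T_j=o(T_i)$. With $\tau=T_j(T_i/T_j)^{1/(2r+1)}$, estimates (10) and (15) give $\sup_{I_i}|\zeta_{jk}|\le K\tau^k$. In particular $\int\chi w_j=\int\chi\dot\zeta_{j1}=o(T_i)$.

Let $Z=\sum_kp_{jk}\zeta_{jk}$. Using (13) on the scale $T_j$, and (10) on $I_j$, we get
$$\int_{I_i}|Z|\le K\lambda T_i\sqrt{T_iT_j}=o(\lambda T_i^2),\qquad |Z(0)|\le K\lambda T_j=o(\lambda T_i).$$
Hence $\int\chi\dot Z=o(\lambda T_i)$. By (8) and (13), $\dot Z$ equals $y_jw_j-g_{jr}f_j$ up to terms whose $L^1$ norm is $o(\lambda T_i)$. Finally, $\int_{I_i}|g_{jr}f_j|\le\Gamma\eta^2\lambda T_i$. This proves (17).

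Taylor's formula and (18) with $i=j$ also show that
$$y_j\text{ is within }\Gamma\eta\lambda\text{ of a polynomial of degree less than }\nu\text{ on }I_j,\qquad Y_j\le\Gamma\lambda. \tag{19}$$

**Step 3: $Y:=\max_jY_j\le\Gamma\eta\lambda$.**

**Case (i): $\nu\ge J^2$.** Take $\theta=1/(4J^2)$ and a cutoff that vanishes outside $(0,T_i)$ and equals 1 on $[\theta T_i,(1-\theta)T_i]$. By (9), (14) and (17),
$$J^{-2}\int_{\theta T_i}^{(1-\theta)T_i}|y_i|\le T_i\sum_{j<i}Y_j+\Gamma\eta\lambda T_i .$$
Statement (19) and the Nikolskii and Chebyshev inequalities turn this into
$$Y_i\le C\nu^3e^{C\nu/J}\sum_{j<i}Y_j+\Gamma\eta\lambda .$$
Iterating over $i$ costs a factor of at most $(C\nu^3)^Je^{C\nu}$. This is bounded by $C^\nu$, because $J\le\sqrt\nu$.

**Case (ii): $\nu<J^2$.** Here the loss per chain must be additive. Take $\theta=1/(16J^8)$. Fix $k$ and $t\in[0,T_k]$, and for $0\le i\le k$ put
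$$m_i=\min\{\mu(z):z_j=y_j(t)\text{ for }j\le i\},\qquad m_0=0.$$
For $i\ge1$, choose an interval of length $2\theta T_i$ that contains $t$ and lies in $[0,T_i]$. Let $\chi$ rise and fall on this interval by two equal ramps, so that $\int\chi=\theta T_i$. On the interval, (19) and Markov's inequality give
$$|y_j-y_j(t)|\le\epsilon:=4\nu^2\theta Y+\Gamma\eta\lambda\qquad(j\le i).$$
Thus $\mu(y)\ge m_i-J\epsilon$ there.

Let $z$ attain $m_{i-1}$, so that $|z|\le J^3Y\le\Gamma\lambda$. In the last sum of (14), replace each $y_j$ by $z_j$. The terms $j<i$ change by at most $J\epsilon\theta T_i$ in total. By (17), the terms $j\ge i$ change by at most $\Gamma\eta\lambda T_i$. Hence (16) gives
$$m_i\le m_{i-1}+8J\nu^2\theta Y+\Gamma\eta\lambda .$$
Summing over $i$,
$$|y_k(t)|\le J^2m_k\le8J^8\theta Y+\Gamma\eta\lambda=Y/2+\Gamma\eta\lambda .$$
Taking the supremum over $k$ and $t$ completes Step 3.

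**Step 4: conclusion.** Take $\chi=1$ on $[0,T_i]$, followed by a ramp down to $2T_i$. For $j<i$, Step 3, (19) and Bernstein's inequality give $\sup_{I_i}|y_j|\le\Gamma\eta\lambda$. So (14) and (17) give
$$\int_0^{T_i}\|B^Tp\|_1\le\Gamma\eta\lambda T_i .$$
By (5) and (10), also $\|B^Tp(0)\|_1\le|y(0)|+o(\lambda)\le\Gamma\eta\lambda$. It remains to choose $\eta$ with $\Gamma\eta\le1/2$, and then $\lambda_0$. ∎

### 4.2 Proof of stability of the uncertain closed loop

**Theorem 4.2.** Under Assumptions 1 and 2,
$$\delta^*\ge(2J)^{-C\nu},$$
where $C$ is an absolute constant.

*Proof.* Put $\delta=\eta^2/(144\,J\,4^\nu)$. Take any closed-loop solution on $[a,b]$, and continue it with $d=0$ after $b$. Define
$$\Sigma(t)=\|B^T\mathcal P(t,x(t))\|_1,\qquad G=|x-x^\circ|_Q^2+\delta\,\Sigma\,\mathbf 1_{[a,b]} .$$
Inequality (7) with $\xi=x^\circ$ gives
$$\int_a^\infty G\le D(a)+2\delta\int_a^b\Sigma+K(b-a)<\infty. \tag{20}$$
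For $t\in[a,b]$, let $\lambda_j(t)$ be the largest $\lambda\ge0$ such that
$$9\int_t^{t+2T_j(\lambda)}G\ge\eta^2\lambda T_j(\lambda).$$
The function $\lambda_j$ is bounded and upper semicontinuous. We claim that, after enlarging $\lambda_0$,
$$\Sigma(t)\le\lambda_*:=\lambda_0+|x_s(t)|^2+\sum_j\lambda_j(t). \tag{21}$$

To see this, let $(\xi,p)$ be the nominal extremal from $(t,x(t))$, and set
$$F(\lambda)=\max_i\frac1{\lambda T_i(\lambda)}\int_t^{t+T_i(\lambda)}\|B^Tp\|_1 .$$
This function is continuous, and it tends to 0 at infinity because $p$ is bounded.

Suppose that $\lambda\ge\lambda_*$ and $F\le1$ on $[\lambda,\infty)$. Since $2T_i(\lambda)=T_i(4^{r_i}\lambda)$, the first condition in (12) holds. Apply (7) to $x$ and $\xi$, for which $D(t)=0$, and use
$$|\xi|_Q^2\le3|\xi-x|_Q^2+3|x-x^\circ|_Q^2+K .$$
On $[t,t+2T_i]$ this gives
$$\int|\xi|_Q^2\le3\int G+3\delta\int\|B^Tp\|_1+KT_i\le\eta^2\lambda T_i ,$$
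since each of the three terms is at most $\eta^2\lambda T_i/3$. Lemma 4.1 therefore gives $F(\lambda)\le1/2$. By continuity, the supposition holds down to $\lambda=\lambda_*$. At that level the lemma yields (21).

Next, $\lambda_j$ is integrated by a Vitali covering argument. On the compact set $\{\lambda_j\ge1\}$, choose a point $t_1$ where $\lambda_j$ is largest. Delete the open interval of radius $\ell_1=2T_j(\lambda_j(t_1))$ around it, and repeat on what remains. The process stops because the radii are bounded below. The radii do not increase, so the intervals $(t_k,t_k+\ell_k)$ are disjoint. Hence
$$\int_a^b\lambda_j\le b-a+\sum_k2\ell_k\lambda_j(t_k)\le b-a+36\eta^{-2}\int_a^\infty G .$$

Insert this and (21) into (20). Since $72J\delta\eta^{-2}\le1/2$, the integral of $G$ is absorbed on the left. Also $\int_a^b|x_s|^2\le K|x(a)|^2+K(b-a)$, and $D(a)$ is bounded in terms of $|x(a)|$. We obtain a nondecreasing function $M$ and a constant $K_0>0$ such that
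$$\int_a^b|x-x^\circ|_Q^2\le M(|x(a)|)+K_0(b-a). \tag{22}$$

Thus an interval on which $|x-x^\circ|_Q^2\ge2K_0$ has length at most $M(|x(a)|)/K_0$. The solution enters the set $\{|x-x^\circ|_Q^2\le2K_0\}$ in a time bounded in terms of its initial norm. Every later excursion starts from a fixed bounded set, so its duration is bounded by a constant. The inputs are bounded, and UUB follows. ∎

**Corollary 4.3.** Let $\delta<\delta^*$ and $\rho>0$. There are $\gamma_0,\epsilon_0,\rho'>0$ with the following property. Suppose that $0<\gamma\le\gamma_0$ and that a critic $\hat V$ satisfies $|\nabla\hat V-\nabla V_\gamma|\le\epsilon_0$ for all $t$ and all $|x|\le\rho'$. Then, under $u=-\nabla h(B^T\nabla\hat V)$, the solutions of (1) with $|x(0)|\le\rho$ are UUB, with an ultimate bound independent of $\rho$.

*Proof.* Fix $\delta'\in(\delta,\delta^*)$, and let $\rho'$ exceed the bound on solutions at level $\delta'$. By Proposition 2.1(a), for small $\gamma_0$ and $\epsilon_0$ each input differs from (6) by at most $\delta'-\delta$ on $|x|\le\rho'$. This difference can be included in $d$. ∎

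**Remark 2.** The margin in Theorem 4.2 is independent of the weights, but the ultimate bound is not. Errors in the actuator gains are covered by taking $d_i=k_iu_i$ with $|k_i|\le\delta$.

## 5 Results for Integrator Chains

In this section $J=1$. The critical part is then a chain of $\nu$ integrators, while the stable part and the number of inputs remain arbitrary. We have $S=0$, and $w=\beta u$ for a constant row $\beta$ with $\|\beta\|_1=1$. The index $j$ is dropped.

The same coordinates are used for perturbed solutions, for which $\dot\zeta_1=w+\beta d$. The term $\beta d$ can take any value in $[-\delta,\delta]$. The stable component enters a fixed bounded invariant set, in a time bounded in terms of its initial norm. It is assumed below to lie in that set.

**Lemma 5.1.** Consider a sequence of nominal extremals with $\sup|f|\le L^\nu$ and $L\to\infty$. Measure time from their starts in units of $L$. Along a subsequence,
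$$L^{-k}\zeta_k\to\phi^{(\nu-k)},\qquad L^{k-2\nu-1}p_k\to(-1)^{k-1}\psi^{(k-1)}\qquad(1\le k\le\nu)$$
locally uniformly. These limits are bounded on $[0,\infty)$, and
$$|\phi|\le1,\quad|\phi^{(\nu)}|\le1,\quad\psi^{(\nu)}=(-1)^\nu2q\phi,\quad \phi^{(\nu)}=-\operatorname{sgn}\psi\ \text{ a.e. on }\{\psi\ne0\}. \tag{23}$$
Moreover, $w\to-\operatorname{sgn}\psi$ wherever $\psi\neq0$.

*Proof.* By (10) and (8), the scaled states are uniformly bounded and Lipschitz. In the scaled costate equation, all forcing terms tend to zero except the last, which tends to $2q\phi$.

Suppose the scaled costates are not uniformly bounded. Restart the extremals at times where their norms tend to infinity, and divide the costates by these norms. The first component then converges to a nonzero polynomial. By (5), $w$ tends to minus the sign of this polynomial. So a bounded function has $\nu$th derivative eventually equal to $1$, or eventually equal to $-1$, which is impossible.

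The scaled costates are therefore bounded, and the Arzelà–Ascoli theorem applies. Finally, $L^{-2\nu}B^Tp\to\beta^T\psi$, which gives the assertion about $w$ and completes (23). ∎

### 5.1 Chain of arbitrary length

While the nominal input is saturated, an opposing disturbance cannot be compensated. The next lemma shows that an exponentially small deficit, sustained over many consecutive arcs, cannot be recovered later without a larger excursion.

**Lemma 5.2.** There are absolute constants $c,C$ with the following property. Let $Ce^{-c\nu}<\delta\le1$, and let $(\phi,\psi)$ satisfy (23) with $|\phi(0)|\ge1/2$. Then there is a bounded interval $I$ such that every solution of
$$\tilde\phi^{(\nu)}=\tilde w-\delta\,\phi^{(\nu)}\mathbf 1_I,\qquad|\tilde w|\le1,$$
that starts at the left end of $I$ in the same state as $\phi$ satisfies $\sup|\tilde\phi|>2$.

*Proof.* Let $1\le k\le\nu$ be an integer, and put $a=k/20$. Consider the first $\lceil2\nu/k\rceil$ consecutive open intervals of length $a$. Their total length is at most $3\nu/20$.

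Suppose each contains at least $k$ zeros of $\psi$. Rolle's theorem then gives $\nu$ distinct zeros of $\phi$ in $[0,3\nu/20]$. The interpolation remainder formula gives
$$|\phi(0)|\le(3\nu/20)^\nu/\nu!\le(3e/20)^\nu<1/2,$$
a contradiction. So one of the intervals, $I$, contains fewer than $k$ zeros. Shift time so that $I=(0,a)$.

Suppose that $|\tilde\phi|\le2$, and put $v=(\phi-\tilde\phi)^{(\nu)}$. Then $|v|\le3$ almost everywhere, and $v\phi^{(\nu)}\ge\delta$ almost everywhere on $I$. The function $\phi-\tilde\phi$ has zero initial state and is bounded by 3. Hence the Laplace transform of $v$ satisfies
$$|\hat v(z)|\le3\min(1,|z|^\nu)/\operatorname{Re}z .$$
Thus $|\hat v|\le12$ on $\operatorname{Re}z\ge1/4$, and $|\hat v|\le12e^{-\nu}$ on the boundary segment $|\operatorname{Im}z|\le1/4$. The two-constants theorem [17] gives $|\hat v(z)|\le12e^{-\nu\omega(z)}$, where $\omega$ is the harmonic measure of that segment in the half-plane. In particular, for an absolute $c_1\in(0,1)$,
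$$|\hat v(z)|\le12e^{-c_1\nu}\qquad\text{for }|z-120|\le60 .$$

Let $P$ be the monic polynomial of degree $k$ whose roots are the sign changes of $\phi^{(\nu)}$ in $I$, completed by roots at 0. Then $Pv$ has constant sign on $I$. Cauchy's estimates at $z=120$ give
$$\Big|\int_0^\infty Pve^{-120t}\,dt\Big|\le12e^{-c_1\nu}\sum_{l=0}^k\binom kl a^{k-l}\frac{l!}{60^l}\le12e^{-c_1\nu}(2a)^k .$$
For $t\ge a$ we have $|P|\le t^k$, and $t^ke^{-60t}$ is decreasing. Therefore
$$\int_a^\infty|Pv|e^{-120t}\,dt\le\tfrac1{20}a^ke^{-6k}.$$
The Korkin–Zolotarev inequality on $[0,k/120]$ gives
$$\int_0^a|Pv|e^{-120t}\,dt\ge\frac{\delta}{120}\Big(\frac{k}{480e}\Big)^k .$$
The last three estimates imply
$$\delta\le6\cdot2^{-k}+1440\cdot131^ke^{-c_1\nu}.$$
With $k=\lfloor c_1\nu/10\rfloor$, this contradicts $\delta>Ce^{-c\nu}$ for suitable $c$ and $C$. Taking $C$ large also ensures that $k\ge1$ whenever $Ce^{-c\nu}<1$. ∎

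**Theorem 5.3.** Let Assumptions 1 and 2 hold with $J=1$. If $Ce^{-c\nu}<\delta\le1$, the loop (1), (6) has an unbounded solution. Consequently, for all weights and references,
$$2^{-C\nu}\le\delta^*\le Ce^{-c\nu}.$$

*Proof.* We claim that there is $L_0$ with the following property. Suppose a nominal extremal has $\sup|f|\le L^\nu$ and starts with $|f|\ge L^\nu/2$, where $L\ge L_0$. Then some perturbed solution from the same point reaches $|f|>2L^\nu$.

Otherwise, take counterexamples with $L\to\infty$, and obtain $\phi$ and $I$ from Lemmas 5.1 and 5.2. In scaled time, apply the disturbance
$$d_i=-\delta\operatorname{sgn}(\beta_i)\,\phi^{(\nu)}\mathbf 1_I .$$
The solutions follow the extremals up to $I$. After scaling, a subsequence converges to a function $\tilde\phi$ as in Lemma 5.2, with $\tilde w$ a weak-star limit of $w$. This function satisfies $|\tilde\phi|\le2$, a contradiction.

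Now start from a state with $|f|\ge L_0^\nu$, and let $L^\nu$ be the supremum of $|f|$ along its nominal extremal. Follow that extremal until $|f|\ge L^\nu/2$, and apply the claim. This at least doubles the starting value of $|f|$. Repetition produces an unbounded solution. The stages cannot accumulate in finite time, because the inputs are bounded. The lower bound is Theorem 4.2. ∎

**Remark 3.** By taking decoupled copies, the least margin over all problems with given $J$ and $\nu$ lies between $(2J)^{-C\nu}$ and $Ce^{-c\nu}$.

**Remark 4.** The plant itself permits every $\delta<1$. Design (6) for the input limit $1-\delta$, and add $-\delta\operatorname{sgn}\big(B^T(\mathcal P-p^\circ)\big)$, as in Gutman's min–max control [18]. Along Filippov solutions the last integrand in (7) is then nonpositive, so (22) holds. The exponential loss therefore comes from the nominal optimal design.

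### 5.2 Double integrator

Fuller's problem is to minimize $\int_0^\infty q\phi^2$ subject to $|\phi''|\le1$. Its solution [19] is the feedback
$$\phi''=-\operatorname{sgn}\varsigma,\qquad \varsigma=\phi+\kappa\phi'|\phi'|,\qquad \kappa=\sqrt{(\sqrt{33}-1)/24}.$$
The state and the costate reach zero in finite time. The switching function satisfies $\psi''=2q\phi$ and has the sign of $\varsigma$.

**Theorem 5.4.** Let Assumptions 1 and 2 hold with $J=1$ and $\nu=2$. Then, for all weights and references,
$$\delta^*=\frac{\sqrt{1+16\kappa^2}-1}{4\kappa}=0.5849\ldots$$
For $\delta^*<\delta<1$, the state-dependent uncertainty $d_i=\delta\operatorname{sgn}(\beta_i\zeta_1)$ produces an unbounded solution.

*Proof.* The feedback is first identified at large states. Take initial states tending to infinity, and apply Lemma 5.1 with $L^2=\sup|f|$. Proposition 2.1(c) gives
$$\int|\xi-x^\circ|_Q^2\le(p-p^\circ)^T(\xi-x^\circ),$$
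where the right side is evaluated at the initial time. Divide by $L^5$. The left side stays bounded below, because the scaled $f$ is uniformly Lipschitz and has supremum norm 1. The right side tends to $\psi(0)\phi'(0)-\psi'(0)\phi(0)$. Hence the limiting initial state is nonzero. Also $\phi\in L^2$, so $\phi$ and $\phi'$ tend to zero.

Let $\Delta\phi$ and $\Delta\psi$ be the differences from Fuller's extremal with the same initial state. The function $\Delta\psi\,\Delta\phi'-\Delta\psi'\Delta\phi$ starts at zero, tends to zero, and has derivative at most $-2q(\Delta\phi)^2$. Thus $\Delta\phi=0$. By (23), $\psi$ vanishes once $\phi$ is at rest, so $\Delta\psi=0$ as well. Therefore $w\to-\operatorname{sgn}\varsigma$ away from the switching curve.

It follows that, under the scaling $(L^{-2}f,L^{-1}\zeta_1,t/L)$, every limit of closed-loop solutions satisfies
$$|\phi''|\le1+\delta,\qquad |\phi''+\operatorname{sgn}\varsigma|\le\delta\ \text{ where }\varsigma\ne0. \tag{24}$$

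Let $\delta<1$. While $\phi'>0$, a solution of (24) leaves $\{\varsigma<0\}$ and cannot return, since $\varsigma$ increases there. It then has $\phi'\ge\sqrt{-\phi/\kappa}$ until $\phi=0$, and afterwards it decelerates at rate at least $1-\delta$. So it reaches $\phi'=0$ in a time bounded in terms of its initial norm. The case $\phi'<0$ is symmetric.

Start from a turning point $(-a,0)$. Let $v$ be the velocity at the last point with $\varsigma=0$ up to the next turning point $(a',0)$. Then
$$v^2\le2(1+\delta)(a-\kappa v^2),\qquad 0\le a'\le-\kappa v^2+\frac{v^2}{2(1-\delta)} .$$
Hence
$$a'\le\varrho a,\qquad \varrho=\frac{\frac1{2(1-\delta)}-\kappa}{\frac1{2(1+\delta)}+\kappa}.$$
The condition $\varrho<1$ is equivalent to $\delta<2\kappa(1-\delta^2)$, which gives the stated threshold.

**Case (i): $\varrho<1$.** Define the size of a state as $\max(|f|^{1/2},|\zeta_1|)$. Every solution of (24) of initial size 1 reaches size $1/4$ within a fixed time $T$. By compactness, every actual solution of sufficiently large size $L$ reaches size $L/2$ within time $TL$. Since the inputs are bounded, UUB follows.

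**Case (ii): $\varrho>1$.** Start from $(f,\zeta_1)=(-L^2,0)$ with $\beta d=\delta$. The limit solution crosses the switching curve transversally, because $2\kappa(1-\delta)<1$. It is therefore unique, and it crosses $\phi'=0$ transversally at $\phi=\varrho$. For large $L$, the actual solution next has $\zeta_1=0$ with $f\ge\frac12(1+\varrho)L^2$. Reversing the sign of $d$ and repeating gives an unbounded solution. ∎

**Remark 5.** In Theorems 5.3 and 5.4, construct the unbounded solution at a level slightly below $\delta$. By Proposition 2.1(a), every finite piece of it is also a solution of the discounted loop at level $\delta$, once $\gamma$ is small. The worst excursion from one fixed initial state therefore tends to infinity as $\gamma\to0$, even with an exact critic.

## 6 Conclusion

For stabilizable linear plants without exponentially unstable modes, the vanishing-discount optimal tracker with input constraints has a guaranteed robustness margin. The guarantee depends only on the number and size of the critical Jordan blocks. For a single chain of integrators, the margin decays exponentially with the length of the chain, and for two integrators it is known exactly. In these cases neither the quadratic weights nor the penalty $d_M^2$ can remove the limitation.

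Three questions remain open. It is not known whether the dependence on $J$ in Theorem 4.2 is needed. The absolute constants have not been optimized, so Theorem 5.3 is informative only for large $\nu$. Nonlinear nominal plants, whose value functions need not be convex, are not covered.

## 7 Appendices

### 7.1 Proof of Proposition 2.1

Let $0<\gamma\le1$. The cost (2) is convex in the initial state and the input. It is strictly convex in the input, and quadratic in the initial state for a fixed input. So there is a unique minimizer, and $V_\gamma$ is convex and differentiable in $x$. Along the optimal trajectory, $u=-\nabla h(B^Tp)$ with
$$p(t)=\nabla V_\gamma(t,\xi(t))=2\int_t^\infty e^{(s-t)(A^T-\gamma I)}Q(\xi-x_d)\,ds .$$
Thus (4) holds with $\gamma p$ added to $\dot p$, and $\xi$ and $p$ grow at most polynomially.

The function $V_\gamma$ is locally Lipschitz, and its gradient in $x$ is jointly continuous by convexity. The HJB equation
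$$\partial_tV_\gamma+\nabla V_\gamma^TAx+|x-x_d|_Q^2+d_M^2-h(B^T\nabla V_\gamma)=\gamma V_\gamma$$
holds almost everywhere, so $V_\gamma$ is $C^1$.

The integral formula gives the first bound in (5). The second follows because the critical part of $(A,B)$ is controllable, so that $p_c$ is observable from $B^Tp$. Both bounds are uniform in $\gamma$.

*Uniform bounds.* Let $|x_0|\le\rho$, and in this paragraph allow constants to depend on $\rho$. A controllable system with imaginary spectrum can be steered to zero by arbitrarily small inputs [20], in a time that is uniform on bounded sets. So there is a trajectory $\bar x$ from $x_0$ with inputs bounded by $1/2$ and $|\bar x|\le K$. Put
$$Z=p^T(\xi-\bar x),\qquad E(t)=\int_t^{t+1}\big(|\xi|_Q^2+\tfrac12\|B^Tp\|_1\big).$$
Then $Z(t_0)=0$, and (3) gives
$$\dot Z\le\gamma Z-|\xi|_Q^2-\tfrac12\|B^Tp\|_1+K .$$
By (5), $|Z|\le K(1+E)^{3/2}$. Hence
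$$Z(t+1)\le e^\gamma\big(Z(t)-E(t)/e+K\big)\le e^\gamma\big(Z(t)-|Z(t)|^{2/3}/K'+K'\big)$$
for some constant $K'$. Choose $K_1$ with $K_1^{2/3}\ge K'(K'+1)$.

If $Z(t)\le-K_1$, then $Z(t+k)\le-e^{\gamma k}K_1$ for every integer $k\ge0$, contradicting polynomial growth. For small $\gamma$, induction also gives $Z(t_0+k)\le K_1+K'+1$. The first inequality above now bounds $E(t_0+k)$. Thus $\xi$ and $p$ are bounded, uniformly in $t_0$ and in small $\gamma$. Letting $\gamma\to0$ along a subsequence yields a nominal extremal satisfying (5).

*Uniqueness.* For two nominal extremals from the same point, $\Delta p^T\Delta\xi$ is bounded, starts at zero, and has derivative at most $-2|\Delta\xi|_Q^2$. So $\Delta\xi$ is square integrable and, being Lipschitz, tends to zero. The product then tends to zero, which forces $\Delta\xi=0$.

Consequently $\Delta p^TB\Delta u=0$, and strict monotonicity of $\tanh$ gives $B^T\Delta p=0$. The bounded function $\Delta p$ solves $\Delta\dot p=-A^T\Delta p$, so its stable component vanishes. Its critical component vanishes by observability.

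*Convergence.* Take $\gamma\to0$ with arbitrary initial times and bounded initial states. Along a subsequence the initial states converge, and the shifted references converge locally uniformly. The discounted and the undiscounted extremals then both converge to the unique nominal extremal of the limiting problem. This proves (a) and (b).

*Proof of (c).* The bounds on $D$ follow from the monotonicity of $\mathcal P$, which is a limit of gradients of convex functions. Let $(\xi,p)$ be a discounted optimal pair, and let $x$ have total input $v$. Put
$$D_\gamma=V_\gamma(t,x)-V_\gamma(t,\xi)-p^T(x-\xi),\qquad \sigma=B^T\nabla V_\gamma(t,x),\qquad \sigma'=B^Tp .$$
The HJB equation and the convexity of $h$ give
$$\dot D_\gamma-\gamma D_\gamma+|x-\xi|_Q^2=h(\sigma)-h(\sigma')+(\sigma-\sigma')^Tv\le(\sigma-\sigma')^T\big(v+\nabla h(\sigma)\big).$$
Integrating and letting $\gamma\to0$ gives (7). ∎

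**Remark 6.** All results also hold for the constrained LQR, in which $x_d=0$ and $\mathcal C(u)=\sum_iR_iu_i^2$. Strict monotonicity of $\nabla h$ was used only for uniqueness. In the LQR case, differentiating the bounded function $p^T\xi$ shows that $-p^TBu\ge0$ is integrable, so $B^Tp\to0$. Since $\nabla h$ is strictly monotone near zero, $B^T\Delta p=0$ for large $t$, which suffices.

### 7.2 Proof of Lemma 3.1

Let $b_i$ be the critical components of the columns of $B$. For a linear functional $y$ on $X_c$ that vanishes on $NX_c$, put
$$\|y\|_*=\sum_i\sup_t|y(e^{-tS}b_i)|.$$
This is a norm, because $y(e^{-tS}b_i)=y(e^{-tA}b_i)$ and the critical part is controllable. John's ellipsoid theorem [21] provides a Euclidean norm with $J^{-1/2}|y|\le\|y\|_*\le|y|$. Give $X_c/NX_c$ the dual inner product.

Start from any Jordan decomposition, and let $G_r$ be the span of the generators of the chains of length $r$. Modify the generators as follows.

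1. For increasing $r$, add elements of $G_{r'}$ with $r'<r$ to those of $G_r$, so that these spaces become orthogonal in the quotient. This leaves $N^{r-1}G_r$ unchanged.
2. For decreasing $r$, add elements of $N^{r'-r}G_{r'}$ with $r'>r$, so that the spaces $N^{r-1}G_r$ become $\bar Q$-orthogonal. This leaves the classes in the quotient unchanged.
3. Diagonalize the two quadratic forms simultaneously on each $G_r$.

The relations $N^rG_r=0$ are preserved, and the generators still span the quotient. They therefore generate a Jordan basis, with orthonormal classes $e_{j1}$ and $\bar Q$-orthogonal ends $e_{jr_j}$.

The first bound in (9) is now immediate. The matrix $S$ has at most $J$ distinct eigenvalues. For a trigonometric sum with at most $J$ frequencies, the supremum of the modulus is at most $J$ times the mean modulus. Likewise, the squared supremum is at most $J$ times the mean square. These two facts give the remaining bounds. ∎
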